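\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\def\E{\mathbf{E}}
\def\PP{\mathbf{P}}
\def\Reals{\mathbb{R}}
\def\bZ{\mathbf{Z}}
\def\barw{\overline{w}}
\def\eps{\varepsilon}
\def\Trec{T_{\rm rec}}
\def\Tesc{T_{\rm esc}}

\title{Empirical Metastability of the Langevin Algorithm\\ via a Discrete-Time Trapping Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the empirical metastability theorem of \citet{TLR}. The theorem concerns a nondegenerate local minimum of the empirical risk. It says that, with high probability, the Langevin algorithm is either found away from this minimum before a short \emph{recurrence time}, or remains close to it from then until an \emph{escape time} that may be exponentially long.

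The proof never leaves discrete time. We subtract a Gaussian autoregression from the iterates, bound its maximum by a telescoping sum, and confine the difference to a ball by induction. The argument also weakens the hypotheses: every step size up to the reciprocal of the smoothness constant is allowed, the neighborhood may be larger, and dissipativity is not needed.
\end{abstract}

\section{Introduction and informal summary of results}

Many learning procedures use gradient steps to minimize a non-convex empirical risk
\[
F_\bZ(w) := \frac1n\sum_{i=1}^n f(w,Z_i), \qquad w\in\Reals^d,
\]
built from a loss $f$ and a sample $\bZ=(Z_1,\ldots,Z_n)$. The \emph{Langevin algorithm} perturbs each of these steps by Gaussian noise:
\begin{equation}\label{eq:LA}
W^{(k+1)} = W^{(k)}-\eta\nabla F_\bZ(W^{(k)})+\sqrt{2\eta/\beta}\;\xi^{(k)}, \qquad k=0,1,\ldots
\end{equation}
Here $\eta>0$ is the step size, $\beta>0$ is the inverse temperature, and the $\xi^{(k)}$ are independent $\mathcal N(0,I_d)$ vectors.

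Finite-time global guarantees for this scheme were obtained by \citet{RRT}, who compared it with the Langevin diffusion. Its behavior near a single local minimum is the subject of the main theorem of \citet{TLR}. Informally, if the iterates have tracked the minimum for about $\eta^{-1}\log(1/\eps)$ steps, then they stay within about $\eps$ of it for another $\eta^{-1}T$ steps, provided $\beta\gtrsim(d+\log T)/\eps^2$. The technique behind this result was carried over to non-reversible dynamics by \citet{GGZ}, and \citet{NSGR} used a comparison with continuous time to study exit times under heavy-tailed noise. Direct discrete-time analyses exist for neighboring problems. \citet{Jung} found the small-noise asymptotics of exit times for Gaussian autoregressions, and \citet{AT} proved concentration of the individual iterates of \eqref{eq:LA} for convex objectives. For the metastability theorem itself, we know of no earlier proof that avoids the diffusion.

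We give such a proof here, using only Taylor's formula, convexity, a one-dimensional Gaussian integral, and Markov's inequality. It yields the conclusion of the original theorem under weaker assumptions. In particular, the step size no longer has to shrink as $T$, $d$, or $\beta$ grows. (The printed statement needs a small correction for very short horizons, where it is false; see Section~\ref{sec:compare}.)

\subsection{Method of proof: an overview}

The argument of \citet{TLR} has three stages. The first treats the diffusion by the method of \citet{BG}, with a separate martingale on each short time interval and a stopping-time bound on the nonlinear remainder. The second couples the algorithm to the diffusion, using Girsanov's theorem, Pinsker's inequality, and moment bounds from \citet{RRT}. The third controls the diffusion between grid points, using Gronwall's lemma and the reflection principle.

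We keep their decomposition into a Gaussian part and a remainder, but apply it to the iterates themselves, as is common in stochastic approximation (see, e.g., \citealp{HWZM}). This removes the second and third stages. Three observations then replace the first.

To begin with, the trajectory before the recurrence time needs no analysis. If the first alternative of the theorem fails, the last iterate of that period is already within $3\eps/4$ of the minimum, and we start the decomposition there.

Next, the Gaussian part can be bounded over the whole horizon at once. We use an exponential of the squared norm, as \citet{TLR} do, and stop it in the manner of stochastic Lyapunov theory \citep{Kushner}. Its expected increase per step is at most proportional to $\eta$. Summing the increases gives a bound in terms of elapsed time, with no partition into intervals. A union bound over iterations would instead cost an extra $\log(1/\eta)$ in the condition on $\beta$.

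Finally, in an eigenbasis of the Hessian, each coordinate of the remainder is updated by a convex combination. It follows that the remainder cannot leave the ball of radius $3\eps/4$ while the Gaussian part stays in the ball of radius $\eps/4$.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. For positive definite $H$, we set $\|y\|_H:=\sqrt{\langle y,Hy\rangle}$. The symbols $\wedge$ and $\vee$ stand for minimum and maximum, and the index $k$ ranges over nonnegative integers.

\section{Main Result}

The sample $\bZ$ is arbitrary and fixed, so all probabilities refer to the noise in \eqref{eq:LA}. Two assumptions are in force throughout:
\begin{enumerate}[label={\bf (A.\arabic*)}]
\item $F_\bZ$ is $C^2$, its gradient is $M$-Lipschitz, and its Hessian is $L$-Lipschitz, for some $L,M>0$.
\item $\barw_\bZ$ is a local minimum of $F_\bZ$, and every eigenvalue of $H:=\nabla^2F_\bZ(\barw_\bZ)$ is at least $m>0$.
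\end{enumerate}
Both hold in the setting of \citet{TLR}. Together they place the eigenvalues $\lambda_1,\ldots,\lambda_d$ of $H$ in $[m,M]$.

\subsection{Empirical metastability}

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$, $r>0$, $T>0$, and $0<\eps\le\frac{3m^{3/2}}{2L}\wedge 8r$. Put $\Trec:=\frac2m\log\frac{8r}{\eps}$ and $\Tesc:=\Trec+T$. Run \eqref{eq:LA} from a point $w$ satisfying $\|w-\barw_\bZ\|_H\le r$, with
\begin{equation}\label{eq:cond}
\eta\le\frac1M \qquad\text{and}\qquad \beta\ge\frac{128}{\eps^2}\log\left(1+\frac{2^dM\Tesc}{\delta}\right).
\end{equation}
Then the union of the following two events has probability at least $1-\delta$:
\begin{enumerate}
\item $\|W^{(k)}-\barw_\bZ\|_H\ge\frac12\left(\eps+re^{-mk\eta}\right)$ for some $k\le\eta^{-1}\Trec$;
\item $\|W^{(k)}-\barw_\bZ\|_H\le\eps$ for every $k$ with $\eta^{-1}\Trec\le k\le\eta^{-1}\Tesc$.
\end{enumerate}
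\end{theorem}

\begin{remark}
An inverse temperature of order $(d+\log(1/\delta))/\eps^2$ suffices for the exponentially long horizon $M\Tesc=e^d$. With $\eta=1/M$, the horizon consists of about $M\Tesc$ iterations. The step size required by \citet{TLR} makes this number at least of order $d(M\Tesc/\delta)^2$.
\end{remark}

\subsection{Recovering the original statement}\label{sec:compare}

Theorem~1 of \citet{TLR} has the same times $\Trec,\Tesc$ and the same first event. Its second event contains ours, since it uses the radius $\eps+re^{-mk\eta}$. It asserts the conclusion for some absolute constants $c_1,c_2>0$, under hypotheses that include
\begin{equation}\label{eq:old}
\eps<\frac{c_1m^2}{L\sqrt M}\wedge 8r,\qquad \eta\le\frac{m}{2M^2},\qquad \beta\ge\frac{c_2u}{\eps^2},\quad\text{where } u:=d+\log\frac{M\Tesc}{\delta}.
\end{equation}

In the last condition, $u$ must be read as $u\vee1$. This changes nothing unless $M\Tesc<\delta e^{1-d}$. For horizons that short, the printed conditions can allow arbitrarily small $\beta$, and Appendix~\ref{app:short} shows that the statement then fails for all $c_1,c_2$. The original proof also needs $\beta\eps^2$ to exceed a constant: the proposition in its Section~3.2 requires $\beta\eps^2\ge\frac{128}{3}\big(d+\log\frac{2MT+1}{\delta}\big)$.

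Now take $c_1=1$ and $c_2=256$. Since $m\le M$,
\[
\frac{m^2}{L\sqrt M}\le\frac{3m^{3/2}}{2L},\qquad \frac{m}{2M^2}\le\frac1M,\qquad
\log\left(1+\frac{2^dM\Tesc}{\delta}\right)\le\log(1+e^u)\le 2(u\vee1).
\]
Hence Theorem~\ref{thm:main} implies the original theorem. The remaining hypotheses of that theorem are not used. They are dissipativity, bounds on $f$ and its derivatives at the origin, a bound on $\|w\|$, three further upper bounds on $\eta$, and a second lower bound on $\beta$.

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Preliminaries: a Gaussian maximal inequality}

The noise is rotation invariant, so we may assume $H=\mathrm{diag}(\lambda_1,\ldots,\lambda_d)$. Write $a_j:=\eta\lambda_j$, so that $\eta m\le a_j\le\eta M\le1$. Let
\[
K_0:=\lfloor\eta^{-1}\Trec\rfloor,\qquad N:=\lfloor\eta^{-1}\Tesc\rfloor-K_0,\qquad Y_k:=W^{(K_0+k)}-\barw_\bZ .
\]
We compare $Y_k$ with the linear recursion driven by the same noise:
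\begin{equation}\label{eq:U}
U_0=0,\qquad U_{k+1}=(I-\eta H)U_k+\sqrt{2\eta/\beta}\;\xi^{(K_0+k)}.
\end{equation}

\begin{lemma}\label{lm:max}
For every $h>0$,
\[
\PP\Big[\max_{k\le N}\|U_k\|_H\ge h\Big]\le\frac{2^dMN\eta}{e^{\beta h^2/8}-1}.
\]
\end{lemma}

\begin{proof}
Put $X_{k,j}:=\sqrt{\beta\lambda_j}\,U_{k,j}$ and $\Phi_k:=e^{\beta\|U_k\|_H^2/8}=\prod_je^{X_{k,j}^2/8}$. The $d$ coordinate processes are independent, centered, and Gaussian, and they satisfy
\[
X_{k+1,j}=(1-a_j)X_{k,j}+\sqrt{2a_j}\;\xi^{(K_0+k)}_j .
\]
We make two uses of the Gaussian integral
\begin{equation}\label{eq:gauss}
\E\, e^{X^2/8}=\frac{1}{\sqrt{1-s^2/4}}\exp\left(\frac{\mu^2/8}{1-s^2/4}\right),\qquad X\sim\mathcal N(\mu,s^2),\quad s^2<4.
\end{equation}
First, $\mathrm{Var}\,X_{k,j}\le2$ by induction on $k$, because $2(1-a_j)^2+2a_j\le2$. Thus $\E\Phi_k\le2^{d/2}$. Second, apply \eqref{eq:gauss} conditionally, with $\mu=(1-a_j)X_{k,j}$ and $s^2=2a_j$. Since $(1-a_j)^2\le1-a_j/2$,
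\[
\E[\Phi_{k+1}\mid U_0,\ldots,U_k]\le(1-\eta M/2)^{-d/2}\,\Phi_k\le(1+2^{d/2}\eta M)\,\Phi_k,
\]
where the last step uses the convexity of $t\mapsto(1-t/2)^{-d/2}$ on $[0,1]$.

Let $\tau:=\inf\{k:\|U_k\|_H\ge h\}$. We have $\Phi_k\ge1=\Phi_0$, and the event $\{\tau>k\}$ depends only on $U_0,\ldots,U_k$. Markov's inequality and the two estimates above therefore give
\begin{align*}
(e^{\beta h^2/8}-1)\,\PP[\tau\le N]\le\E[\Phi_{\tau\wedge N}-1]
&=\sum_{k<N}\E\big[\mathbf 1_{\{\tau>k\}}(\Phi_{k+1}-\Phi_k)\big]\\
&\le2^{d/2}\eta M\sum_{k<N}\E\Phi_k\le2^dMN\eta. \qedhere
\end{align*}
\end{proof}

\subsection{A path-wise trapping argument}

The next statement holds for every realization of the noise.

\begin{proposition}\label{prop:trap}
If $\|Y_0\|_H\le\frac34\eps$ and $\max_{k\le N}\|U_k\|_H\le\frac14\eps$, then $\max_{k\le N}\|Y_k\|_H\le\eps$.
\end{proposition}

\begin{proof}
It suffices to show that $D_k:=Y_k-U_k$ satisfies $\|D_k\|_H\le\frac34\eps$ for all $k\le N$. Let $\rho(y):=Hy-\nabla F_\bZ(\barw_\bZ+y)$. Since $\nabla F_\bZ(\barw_\bZ)=0$, Taylor's formula gives $\|\rho(y)\|\le\frac L2\|y\|^2\le\frac{L}{2m}\|y\|_H^2$. The noise cancels when \eqref{eq:U} is subtracted from \eqref{eq:LA}:
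\[
D_{k+1}=(I-\eta H)D_k+\eta\rho(Y_k),\qquad\text{that is,}\qquad D_{k+1,j}=(1-a_j)D_{k,j}+a_j\frac{\rho_j(Y_k)}{\lambda_j}.
\]
By convexity of the square, $\lambda_jD_{k+1,j}^2\le(1-a_j)\lambda_jD_{k,j}^2+\eta\,\rho_j(Y_k)^2$. Summing over $j$, we get
\begin{equation}\label{eq:step}
\|D_{k+1}\|_H^2\le(1-\eta m)\,\|D_k\|_H^2+\eta m\,\frac{\|\rho(Y_k)\|^2}{m}.
\end{equation}
We now argue by induction, starting from $D_0=Y_0$. If $k<N$ and $\|D_k\|_H\le\frac34\eps$, then $\|Y_k\|_H\le\eps$, and so
\[
\frac{\|\rho(Y_k)\|}{\sqrt m}\le\frac{L\eps^2}{2m^{3/2}}\le\frac34\eps .
\]
The right-hand side of \eqref{eq:step} is then a convex combination of two numbers that are at most $(\frac34\eps)^2$. Hence $\|D_{k+1}\|_H\le\frac34\eps$.
\end{proof}

\subsection{Completing the proof}

Take $h=\eps/4$ in Lemma~\ref{lm:max}. Since $N\eta\le\Tesc$, condition \eqref{eq:cond} shows that $\max_{k\le N}\|U_k\|_H<\eps/4$ with probability at least $1-\delta$. Suppose that this happens and that event~1 fails. Because $K_0\eta\ge\Trec-\eta$, $m\eta\le1$, and $\eps\le8r$,
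\[
re^{-mK_0\eta}\le e\,r\left(\frac{\eps}{8r}\right)^2\le\frac{e\,\eps}{8}<\frac\eps2 .
\]
The failure of event~1 at $k=K_0$ therefore gives $\|Y_0\|_H<\frac12(\eps+\frac\eps2)=\frac34\eps$. By Proposition~\ref{prop:trap}, $\|W^{(k)}-\barw_\bZ\|_H\le\eps$ for all $K_0\le k\le\lfloor\eta^{-1}\Tesc\rfloor$, so event~2 occurs. \qed

\appendix

\section{The original conditions at very short horizons}\label{app:short}

This appendix is not part of the proof of Theorem~\ref{thm:main}. It shows why $u$ in \eqref{eq:old} must be bounded away from zero. In full, the conditions on $\eta$ and $\beta$ printed in \citet{TLR} are
\[
\eta\le1\wedge\frac{m}{2M^2}\wedge\frac{c_1\delta^2}{M^2(\beta G_0+d)\Tesc}\wedge\frac{c_1\delta\eps^2}{M^3G_1\Trec},
\qquad
\beta\ge\frac{c_2u}{\eps^2}\vee\frac{c_2Md}{\eps^2}\log\frac{d\Trec}{\delta\eta},
\]
with
\[
G_0=2M^2\Big(R^2+2\big(1\vee\tfrac1m\big)\big(b+B^2+\tfrac d\beta\big)\Big)+2B^2,\qquad G_1=R+\frac{b+d}{m}.
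\]
Here $B$ bounds $\|\nabla f(0,z)\|$, the constant $b$ satisfies $\langle v,\nabla F_\bZ(v)\rangle\ge m\|v\|^2-b$ for all $v$, and $R=\sqrt{b/m}$ bounds the norm of the initial point.

Let $c_1,c_2>0$ be arbitrary. Take $d=1$, $f(v,z)=v^2/2$, and $w=\barw_\bZ=0$. The assumptions of that paper hold with $m=M=1$, $B=b=R=0$, and $L=c_1/2$, so $G_0=4/\beta$ and $G_1=1$. Choose
\[
\delta=\tfrac12,\qquad \eps=1,\qquad \eta=\frac1{2e}\wedge\frac{c_1}{20},\qquad r=\frac{e^{\eta/4}}{8},\qquad T=\frac1{2e}-\frac\eta2 .
\]
Then $\Trec=\eta/2$ and $\Tesc=1/(2e)$. The conditions on $\eps$ and $\eta$ become $1<2\wedge e^{\eta/4}$ and $\eta\le\frac12\wedge\frac{ec_1}{10}\wedge\frac{c_1}{\eta}$, and both hold. The two lower bounds on $\beta$ equal zero, so every $\beta>0$ is admissible.

The first event involves only $k=0$, and it fails because $W^{(0)}=\barw_\bZ$. The second event, with the original radius, requires
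\[
|W^{(1)}|=\sqrt{2\eta/\beta}\;|\xi^{(0)}|\le1+re^{-\eta}\le2 .
\]
Its probability tends to $0$ as $\beta\to0$, and so falls below $1-\delta$.

\end{document}
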